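\documentclass[final]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathcal R}
\newcommand\N{\mathcal N}
\newcommand\M{\mathcal M}
\newcommand\T{\mathcal T}
\newcommand\CC{\mathbb C}
\newcommand\CP{\mathbb{CP}}
\newcommand\EE{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark1}[theorem]{Remark}
\newenvironment{remark}{\begin{remark1} \rm}{\end{remark1}}

\title{Sharp limits on adaptive perturbations of\\ rank-deficient linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\footnotesize {\bf Abstract.}
A rank-$k$ deficient complex $n\times n$ matrix can be made nonsingular, with
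no loss of conditioning, by a perturbation built from its nullspaces. We show
that such a perturbation must in general be sensitive to the matrix. Let
$1\le k\le r<n$, and consider the matrices whose nonzero singular values equal
1. For every randomized, $L$-Lipschitz rule that assigns them perturbations of
rank at most $r$, some input has condition number at least
$c\min(\sqrt{nk},\,n/r)/(1+L)$ with probability $3/4$. Once $L$ exceeds an
absolute constant, explicit rules attain the larger of this bound and 1, up to
a constant factor. We also show that for $2\le k<n$, the least rank with which
every continuous $d$-parameter family of deficiency at most $k$, over any
compact manifold, can be continuously made nonsingular is exactly
$\min(n,\lfloor\sqrt{k^2+d}\rfloor)$.}\\

\section{Introduction}

Singular linear systems are often solved by first making them nonsingular.
Suppose that $A\in\CC^{n\times n}$ is rank-$k$ deficient and that $Ax=b$ is
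consistent. One chooses a matrix $E$ of rank $r\ge k$ for which $A+E$ is
invertible, and writes the system as
\[ x=(A+E)^{-1}(b+Ex). \]
This leaves $r$ unknowns, and when $r=k$ one may simply take
$x=(A+E)^{-1}b$.

Sifuentes, Gimbutas and Greengard \cite{SGG} propose two choices of $E$. The
first is a random product $PQ^*$. It does not depend on $A$, but it can give a
large condition number. The second, called stabilization, rebuilds $P$ and $Q$
from computed null-vectors. With orthonormal null-vectors and suitable scaling,
it gives the condition number $\sigma_1/\sigma_{n-k}$, where
$\sigma_1\ge\dots\ge\sigma_n$ are the singular values of $A$. The perturbation
now moves when $A$ does. This matters when $A$ depends on parameters and one
wants to interpolate $A+E$, differentiate it, or reuse its factorization at a
nearby point. We ask how far the advantages of the two choices can be combined.

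\begin{definition}
We write $\N(A)$ and $\R(A)$ for nullspace and range, $\|\cdot\|$ for the
spectral norm, and $\kappa=\sigma_1/\sigma_n$ (infinite for a singular matrix).
Let $\M_k$ be the set of complex $n\times n$ matrices with $k$ singular values
equal to 0 and the rest equal to 1. A {\em rule of rank $r$ and sensitivity
$L$} is a map $E:\M_k\to\CC^{n\times n}$ with
\[ \rank E(A)\le r,\qquad \|E(A)-E(A')\|\le L\|A-A'\|
\qquad (A,A'\in\M_k). \]
A {\em randomized} rule is a probability distribution on such maps.
\end{definition}

A rule may read all of $A$ and carry out any amount of computation. Since
$\sigma_1/\sigma_{n-k}=1$ on $\M_k$, any ill-conditioning is due to the rule.
Let $1\le k\le r<n$ and
\begin{equation}
\Lambda=\min\left(\sqrt{nk},\ \frac nr\right). \label{Lambda}
\end{equation}
Our main result is that, for $L$ above an absolute constant, the smallest
condition number that a randomized rule can guarantee on each input with
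probability $3/4$ is
\begin{equation}
\max\left(1,\ \frac{\Lambda}{L}\right), \label{main}
\end{equation}
up to absolute constant factors (Theorems \ref{lower} and \ref{upper}). Thus
every way of stabilizing rank-1 deficient matrices by a rank-1 term has
sensitivity at least of order $\sqrt n$. Raising $r$ does not change the order
of (\ref{main}) until $r$ reaches $\sqrt{n/k}$. For $r=k$, the hardest
deficiency is of order $n^{1/3}$.

Our second result concerns perturbations that need only be continuous, but must
succeed on a whole family of complex matrices. Let the parameter range over a
compact $d$-dimensional manifold and let the deficiency be at most $k$, with
$2\le k<n$. The least rank that suffices for all such families is exactly
\begin{equation}
\min\left(n,\ \big\lfloor\sqrt{k^2+d}\big\rfloor\right) \label{sqrtlaw}
\end{equation}
(Theorems \ref{famupper} and \ref{famlower}).

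The condition estimates that we know of concern perturbations drawn
independently of $A$. Pan and his coauthors developed this approach as additive
preprocessing; see \cite{PZ} and its references. Shah and Silwal \cite{SS} bound
the smallest singular value under low-rank Gaussian perturbations.
Derezi\'nski, Mahoney, Meyer and Musco \cite{DMMM} show that no independent
perturbation of moderate norm repairs the conditioning of a Gaussian matrix.
Their lower bound uses independence, so it does not apply to stabilization.

There are also qualitative obstructions. Byrd and Schnabel \cite{BySc} showed
that nullspace bases cannot in general be chosen continuously, and Dieci and
Pugliese \cite{DP} detect loss of rank from phases accumulated around a loop.
We use such a phase too. The case of (\ref{sqrtlaw}) in which rank $k$ first
fails, $d=2k+1$, comes down to the classical fact that $U(k+1)\to S^{2k+1}$ has
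no section for $k\ge2$ \cite{BoSe}. We have not found (\ref{main}) or the
general formula (\ref{sqrtlaw}) in the literature. Other borrowed ideas are
credited where they are used.

An example with $k=r=1$ shows where the sensitivity comes from. Suppose that a
rule never fails, and that $E(A)$ is always built from the left and right
null-vectors of $A$.

\begin{enumerate}
\item On the loop $A_\theta=\diag(e^{i\theta}I_{n-1},0)$, the perturbed matrix
is $\diag(e^{i\theta}I_{n-1},\alpha(\theta))$ for some scalar $\alpha(\theta)$.
\item The loop can be contracted in $\M_1$. Indeed, $A_\theta=U_\theta A_0$,
where $U_\theta=\diag(e^{i\theta}I_{n-1},e^{-i(n-1)\theta})$ lies in the simply
connected group $SU(n)$.
\item Hence the determinant $e^{i(n-1)\theta}\alpha(\theta)$ has winding number
zero, and $\alpha$ circles the origin $n-1$ times at speed at most $L$.
\end{enumerate}

Somewhere, then, $|\alpha|\le L/(n-1)$ and $\kappa\ge(n-1)/L$. A randomized rule
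can escape this argument, because it may fail at points swept out by the
contraction. The proof below shows that a typical input is then not much better
conditioned than those points, and this produces the term $\sqrt{nk}$ in
(\ref{Lambda}).

Section \ref{sec:prelim} collects the tools for the constructions. Sections
\ref{sec:lower} and \ref{sec:upper} prove (\ref{main}), and section
\ref{sec:fam} proves (\ref{sqrtlaw}).

\section{Mathematical preliminaries} \label{sec:prelim}

The letters $c$ and $C$ denote positive absolute constants, which may change
from line to line. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius
and nuclear norms. Random unitary matrices are Haar distributed, and a {\em
random $j$-frame} consists of the first $j$ columns of one. For $A\in\M_k$, the
orthogonal projectors onto $\N(A)$ and $\N(A^*)$ are
\[ \Pi_A=I-A^*A,\qquad \Pi_{A^*}=I-AA^*. \]
Both are 2-Lipschitz functions of $A$. The polar factor $\pol K$ is obtained
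from $K$ by replacing its nonzero singular values by 1.

We will repeatedly use the following {\em cutoff}. Let $s$ be a real
$a$-Lipschitz function on $\M_k$ and let $t>0$. Let $F$ be $b$-Lipschitz on
$\{s\ge t\}$, with $\|F\|\le2$. Then
\begin{equation}
\min\big(1,(s/t-1)_+\big)\,F, \label{cutoff}
\end{equation}
extended by zero, is $(b+2a/t)$-Lipschitz on $\M_k$ and equals $F$ on
$\{s\ge2t\}$.

The next three lemmas are standard, and we include their short proofs.

\begin{lemma} \label{polar}
If all nonzero singular values of $K$ and $K'$ are at least $t>0$, then
$\|\pol K-\pol K'\|\le2\|K-K'\|/t$.
\end{lemma}

\begin{proof}
Let $P$ be the positive spectral projector of
$\left(\begin{smallmatrix}0&K\\K^*&0\end{smallmatrix}\right)$, and define $P'$
likewise. The upper right block of $P$ is $\frac12\pol K$. The $\sin\theta$
theorem \cite{DK}, applied to the spectral sets $[t,\infty)$ and $(-\infty,0]$,
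bounds both $\|(I-P')P\|$ and $\|(I-P)P'\|$ by $\|K-K'\|/t$. The larger of these
two norms is $\|P-P'\|$.
\end{proof}

For $\|K\|\le1$ and $W$ unitary, with $W+K$ invertible, put
\begin{equation}
D_K=(I-K^*K)^{1/2},\qquad \Phi_W(K)=D_{K^*}(W^*+K^*)^{-1}D_K. \label{Phi}
\end{equation}
This expression comes from the characteristic function of a contraction
\cite{NF}.

\begin{lemma} \label{unitary}
The matrix $K+\Phi_W(K)$ is unitary.
\end{lemma}

\begin{proof}
Given $x$, let $y=(W^*+K^*)^{-1}D_Kx$. Then
\[ \begin{pmatrix}K&D_{K^*}\\D_K&-K^*\end{pmatrix}
\begin{pmatrix}x\\y\end{pmatrix}
=\begin{pmatrix}(K+\Phi_W(K))x\\W^*y\end{pmatrix}. \]
The block matrix is unitary and $\|W^*y\|=\|y\|$, so
$\|(K+\Phi_W(K))x\|=\|x\|$.
\end{proof}

\begin{lemma} \label{frame}
For $K\in\CC^{n\times n}$ and a random $j$-frame $N$,
\[ \EE\Big\|N^*KN-\frac{\tr K}{n}I\Big\|
\le\frac Cn\big(\sqrt j\,\|K\|_F+j\|K\|\big). \]
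\end{lemma}

\begin{proof}
It suffices to treat nonzero Hermitian $K$ of trace zero. Write a standard
complex Gaussian vector as $g=\|g\|w$, where $w$ is uniform on the sphere and
independent of $\|g\|$. For $0<\lambda\le1/(2\|K\|)$, Jensen's inequality gives
\[ \EE e^{\pm\lambda n w^*Kw}\le\EE e^{\pm\lambda g^*Kg}
=\det(I\mp\lambda K)^{-1}\le e^{\lambda^2\|K\|_F^2}. \]
The unit sphere of $\CC^j$ has a $\frac14$-net with at most $81^j$ points, and
$\|N^*KN\|\le2\max_u|(Nu)^*K(Nu)|$ over this net. Each $Nu$ is uniform, so
\[ n\,\EE\|N^*KN\|\le2\lambda^{-1}\log(2\cdot81^j)+2\lambda\|K\|_F^2. \]
Take $\lambda=\min(\sqrt j/\|K\|_F,\,1/(2\|K\|))$.
\end{proof}

To use (\ref{Phi}) with $K=A$, we need an estimate for $W+A$ that improves with
the deficiency of $A$.

\begin{theorem} \label{resolvent}
There is an absolute constant $c_1\in(0,1)$ such that, for $1\le k<n$,
$A\in\M_k$ and a random unitary $W$, we have $\sigma_n(W+A)\ge c_1k/n$ with
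probability at least $7/8$.
\end{theorem}

\begin{proof}
By unitary invariance, we may replace $W+A$ by $\Omega+I-NN^*$. Here $\Omega$ is
the diagonal matrix of eigenvalues of $W$, and $N$ is an independent random
$k$-frame. Put $D=I+\Omega$ and $\tau=\gamma k/n$, with $\gamma\in(0,1)$ to be
fixed. Let $P$ project onto the coordinates with $|D_{ii}|<\tau$. Let $G$ be
diagonal, with entries $0$ in those coordinates and $1/D_{ii}$ in the others.

A randomly chosen eigenvalue $\omega$ of $W$ is uniform on the circle, so
$|1+\omega|<u$ has probability at most $u/2$. Hence
\begin{equation}
\EE\rank P\le\gamma k/2,\qquad \|G\|\le1/\tau,\qquad
\EE\|G\|_F^2\le n/\tau. \label{Gbounds}
\end{equation}
The real part of $1/(1+\omega)$ is $1/2$, and its imaginary part is odd under
conjugation. Thus $|\EE\tr G|\le n/2$. For nonzero integers $a,b$, one has
$\EE[\tr W^a\,\overline{\tr W^b}]=\delta_{ab}\min(|a|,n)$ \cite{DE}. By Fourier
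expansion, the variance of $\tr\phi(W)$ is therefore at most
$n\,\EE|\phi(\omega)|^2$, and
\begin{equation}
\EE|\tr G|\le n/2+\sqrt{n/\tau}. \label{trG}
\end{equation}

Given $\Omega$, the restriction of $PNN^*P$ to $\R(P)$ is distributed as the
compression of a fixed rank-$k$ projector to a random frame. Lemma \ref{frame}
and (\ref{Gbounds}) give $\EE\|PNN^*P-(k/n)P\|\le C\sqrt\gamma\,k/n$. We fix
$\gamma$ so small that, with probability at least $15/16$,
\begin{equation}
\|Px\|\le\sqrt{2n/k}\,\|N^*Px\|\quad\mbox{for all }x. \label{ev1}
\end{equation}
Next apply Lemma \ref{frame} to $G^*G=GG^*$ and to $G$. By (\ref{Gbounds}),
(\ref{trG}) and Markov's inequality, with probability at least $15/16$,
\begin{equation}
\|GN\|=\|N^*G\|\le C\sqrt{n/k},\qquad \|N^*GN\|\le C. \label{ev2}
\end{equation}

Assume (\ref{ev1}) and (\ref{ev2}). Let $x$ be a unit vector, put
$e=(D-NN^*)x$ and $w=N^*x$, and suppose that $\epsilon=\|e\|\le k/n$. Since
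$\|\Omega x\|=1$, we have $\|(I-NN^*)x\|\ge1-\epsilon$, so
$\|w\|^2\le2\epsilon$. Moreover,
\[ (I-P)x=GNw+Ge,\qquad N^*Px=w-N^*GNw-N^*Ge. \]
The first vector has norm at most $C\sqrt{n\epsilon/k}$, and the second at most
$C\sqrt\epsilon$. By (\ref{ev1}), $1=\|x\|\le C\sqrt{n\epsilon/k}$, which gives
$\epsilon\ge c_1k/n$.
\end{proof}

\section{Bounding the condition number from below} \label{sec:lower}

We now apply the winding argument to a random three-dimensional family, in
which a single left singular vector is rotated into the left nullspace.

\begin{theorem} \label{lower}
Let $1\le k\le r<n$, $m=n-k$ and $A_0=\diag(I_m,0)$. Let $A=UA_0$, where $U$ is
a random unitary matrix. Every rule of rank $r$ and sensitivity $L\ge0$
satisfies
\begin{equation}
\EE\,\sigma_n(A+E(A))\le C(1+L)\left(\frac1{\sqrt{km}}+\frac rm\right).
\label{avg}
\end{equation}
Consequently, for every randomized rule of rank $r$ and sensitivity $L$, there
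is a fixed $A\in\M_k$ for which $\kappa(A+E(A))\ge c\Lambda/(1+L)$ with
probability at least $3/4$.
\end{theorem}

\begin{proof}
On the unitary group, define
\[ M(U)=A_0+U^*E(UA_0),\qquad f(U)=\det M(U),\qquad
\sigma(U)=\sigma_n(M(U)). \]
Then $\sigma(U)=\sigma_n(A+E(A))$, and $\sigma\le1$ because $E(A)$ has a
null-vector. These functions are Lipschitz, hence differentiable almost
everywhere. For Hermitian $X$, let $\partial_X$ denote the derivative along
$Ue^{itX}$ at $t=0$.

\smallskip\noindent{\em Step 1: two derivative bounds.}
We have $|\partial_X\sigma|\le(1+L)\|XA_0\|$. By duality, there is a Hermitian
matrix $H=H(U)$ with
\begin{equation}
\partial_X\sigma=\tr(HX),\qquad \|H\|_*\le1+L,\qquad
z^*Hz=0\ \mbox{ for } z\in\N(A_0). \label{H}
\end{equation}
Where $\sigma>0$,
\[ \frac{\partial_Xf}{f}
=-i\tr(XU^*EM^{-1})+\tr(M^{-1}U^*\partial_XE). \]
The matrix $U^*EM^{-1}=I-A_0M^{-1}$ has rank at most $r$ and norm at most
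$2/\sigma$. The matrix $\partial_XE$ has norm at most $L\|X\|$. It has rank at
most $2r$, since its difference quotients do. Hence there is a Hermitian
$G=G(U)$ with
\begin{equation}
\sigma\,\mathrm{Im}\frac{\partial_Xf}{f}=\tr(GX),\qquad
\|G\|_*\le2r(1+L). \label{G}
\end{equation}
We set $G$ and $H$ to zero wherever they have not been defined.

\smallskip\noindent{\em Step 2: a random three-sphere.}
Choose uniform unit vectors $x\in\R(A_0)$ and $z\in\N(A_0)$, independently of
each other and of $U$. For $g\in SU(2)$, let $\hat g$ act as $g$ on the basis
$x,z$ and as the identity on its orthogonal complement. Put
\[ h(g)=\sigma(U\hat g),\qquad \mu=\min_g h(g). \]
For each fixed $g$, the matrix $U\hat g$ is Haar distributed and independent of
$(x,z)$. The same holds for $U_\theta=Ue^{i\theta xx^*}$ for each fixed
$\theta$. By Fubini's theorem, Step 1 almost surely applies at $U\hat g$ for
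almost every $g$, and at $U_\theta$ for almost every $\theta$.

\smallskip\noindent{\em Step 3: the minimum is small.}
Suppose $\mu>0$. Then $g\mapsto\det(U\hat gA_0+E(U\hat gA_0))$ has no zero on
the simply connected group $SU(2)$. Its winding number along
$g_\theta=\diag(e^{i\theta},e^{-i\theta})$ is therefore zero. Now
$U\hat g_\theta A_0=U_\theta A_0$ and $\det U_\theta=e^{i\theta}\det U$. It
follows that $f(U_\theta)$ has winding number $-1$ and that
$\sigma(U_\theta)\ge\mu$. By (\ref{G}),
\[ 2\pi\mu\le\int_0^{2\pi}|x^*G(U_\theta)x|\,d\theta. \]
This also holds when $\mu=0$. For fixed $G$, we have
$\EE|x^*Gx|\le\|G\|_*/m$. Using the independence in Step 2, we obtain
\begin{equation}
\EE\mu\le2r(1+L)/m. \label{mu}
\end{equation}

\smallskip\noindent{\em Step 4: the oscillation is small.}
The derivatives of $h$ along an orthonormal frame of $SU(2)=S^3$ are the values
of $\partial_X\sigma$ at $U\hat g$ for
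\[ X=xz^*+zx^*,\qquad X=i(xz^*-zx^*),\qquad X=xx^*-zz^*. \]
By (\ref{H}), $|\nabla h|\le2|z^*Hx|+|x^*Hx|$, where $H=H(U\hat g)$. For a unit
vector $v$, we have $\EE|v^*x|^{2j}\le j!/m^j$ and $\EE|v^*z|^{2j}\le j!/k^j$.
Expand a fixed $H$ in its eigenvectors and use the triangle inequality in $L^4$
to get
\[ (\EE|z^*Hx|^4)^{1/4}\le\frac{\sqrt2\,\|H\|_*}{\sqrt{km}},\qquad
(\EE|x^*Hx|^4)^{1/4}\le\frac{24^{1/4}\|H\|_*}{m}. \]
Since $4>3$, Morrey's inequality on $S^3$ gives
$\max h-\min h\le C\|\nabla h\|_{L^4}$. By Jensen's inequality and the
independence in Step 2,
\begin{equation}
\EE(\max h-\mu)\le C(1+L)\left(\frac1{\sqrt{km}}+\frac1m\right). \label{osc}
\end{equation}
As $\sigma(U)\le\max h$, adding (\ref{mu}) and (\ref{osc}) proves (\ref{avg}).

\smallskip
It remains to deduce the last assertion. If $r\ge n/2$, then $\Lambda\le2$ and
it is trivial. Otherwise $m>n/2$ and $k+r<n$. Then $\N(E(A))$ meets
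$\N(A)^\perp$ nontrivially, so $\|A+E(A)\|\ge1$. Thus (\ref{avg}) gives
$\EE[1/\kappa]\le C(1+L)/\Lambda$. For a randomized rule, average over the rule
as well. Some fixed $A$ then satisfies the same bound, and Markov's inequality
completes the proof.
\end{proof}

\begin{remark}
No bound on $\|E\|$ was assumed. Also, the matrices $UA_0$ all have the same
nullspace. The lower bound therefore holds even when $\N(A)$ is fixed and known
in advance.
\end{remark}

\section{Attaining the bound} \label{sec:upper}

We first give two rules of rank $k$, one for each term in (\ref{Lambda}).

\begin{enumerate}
\item Draw one random unitary matrix $W$, to be used for all inputs.
\item Given $A\in\M_k$, form either
\[ F_1(A)=\pol(\Pi_{A^*}W\Pi_A)\qquad\mbox{or}\qquad
F_2(A)=\Pi_{A^*}(W^*+A^*)^{-1}\Pi_A. \]
\item Apply the cutoff (\ref{cutoff}). For $F_1$, use
$s=\sigma_k(\Pi_{A^*}W\Pi_A)$ and $t=1/(6\sqrt{nk})$. For $F_2$, use
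$s=\sigma_n(W+A)$ and $t=c_1k/(2n)$. Call the results $E_1$ and $E_2$.
\end{enumerate}

Both rules stabilize in the sense of \cite{SGG}: $E_i(A)$ vanishes on
$\N(A)^\perp$ and has its range in $\N(A^*)$.

\begin{theorem} \label{two}
Let $1\le k<n$, and in the case of $E_1$ assume $2k\le n$. The rules $E_1$ and
$E_2$ have norm at most 1, and sensitivities at most $C\sqrt{nk}$ and $Cn/k$,
respectively. For each $A\in\M_k$, the matrix $A+E_i(A)$ is unitary with
probability at least $7/8$.
\end{theorem}

\begin{proof}
Where $s>0$, each $F_i(A)$ maps $\N(A)$ isometrically onto $\N(A^*)$. For $F_1$
this follows from the definition. For $F_2=\Phi_W$ it follows from Lemma
\ref{unitary}. Thus $\|E_i\|\le1$, and $A+E_i(A)$ is unitary when $s\ge2t$.

The map $A\mapsto\Pi_{A^*}W\Pi_A$ is 4-Lipschitz, so Lemma \ref{polar} and
(\ref{cutoff}) give the sensitivity of $E_1$. In bases of the two nullspaces,
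this matrix is a $k\times k$ block of a random unitary matrix. Its squared
singular values have density proportional to
$\prod_i(1-\lambda_i)^{n-2k}\prod_{i<j}(\lambda_i-\lambda_j)^2$ on $[0,1]^k$
\cite{Col}. Rescaling the variables $1-\lambda_i$ shows that $s\ge u$ has
probability $(1-u^2)^{k(n-k)}$. For $u=2t$, this is at least $8/9$.

For $E_2$, the probability bound is Theorem \ref{resolvent}. Put
$R=(W^*+A^*)^{-1}$. From $A^*R=I-W^*R$ and $RA^*=I-RW^*$, we obtain
\[ R^*\Pi_{A^*}R=R^*W+W^*R-I,\qquad R\Pi_AR^*=RW^*+WR^*-I. \]
On $\{s\ge t\}$, both $\|\Pi_{A^*}R\|$ and $\|R\Pi_A\|$ are therefore at most
$\sqrt{2/t}$. For $A,A'$ in this set, with $R'$ defined from $A'$,
\[ F_2(A)-F_2(A')=\Pi_{A^*}R(\Pi_A-\Pi_{A'})
+\Pi_{A^*}R(A'-A)^*R'\Pi_{A'}+(\Pi_{A^*}-\Pi_{A'^*})R'\Pi_{A'}. \]
Since $t\le1$, this has norm at most $8\|A-A'\|/t$. The cutoff adds $2/t$ to the
sensitivity.
\end{proof}

\begin{remark}
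The scale $n/k$ is familiar from the delay times of a chaotic cavity with $k$
open channels \cite{BFB}. The two identities for $R$ are needed to reach it,
since $\|R\|\le1/t$ alone would give sensitivity $(n/k)^2$.
\end{remark}

\subsection{Oversampling}

The rule $E_2$ becomes less sensitive as the deficiency grows. When rank $r>k$
is allowed, it therefore pays to enlarge the nullspace before completing the
matrix.

\begin{theorem} \label{upper}
There is an absolute constant $L_0$ with the following property. For
$1\le k\le r<n$ and $L\ge L_0$, some randomized rule of rank $r$ and sensitivity
$L$ satisfies
\[ \kappa(A+E(A))\le\max(1,\,L_0\Lambda/L) \]
with probability at least $3/4$, for each $A\in\M_k$.
\end{theorem}

\begin{proof}
For each $\eta\in(0,1]$, we construct a rule of sensitivity at most
$C_2(1+\eta\Lambda)$ for which, with probability at least $3/4$, every singular
value of $A+E(A)$ is $1$ or $\eta$. The theorem follows with $L_0=2C_2$ and
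$\eta=\min(1,L/(L_0\Lambda))$.

If $\Lambda=\sqrt{nk}$, then $k^3\le kr^2\le n$. Hence $2k\le n$, and we use
$\eta E_1$.

Otherwise let $\ell=\max(k,\min(r,\lfloor c_2n\rfloor))$, where $c_2\in(0,1)$ is
a small absolute constant. Then $c_2r/2\le\ell\le r$, so $n/\ell\le C\Lambda$.
If $\ell=k$, we use $\eta E_2$.

If $\ell>k$, then $\ell\le c_2n$. Draw a random $(\ell-k)$-frame $Y$,
independent of $W$, and let $s(A)=\sigma_{\ell-k}(A^*AY)$. This function is
2-Lipschitz, and $s^2=1-\|Y^*\Pi_AY\|$. Lemma \ref{frame} gives
$\EE\|Y^*\Pi_AY\|\le Cc_2$. For small enough $c_2$, we thus have $s\ge1/2$ with
probability at least $7/8$. On $\{s\ge1/4\}$, put
\[ J=\pol(A^*AY),\qquad A_1=A(I-JJ^*),\qquad F(A)=A_1-A+\eta E_2(A_1). \]
The columns of $J$ are orthonormal and orthogonal to $\N(A)$. Therefore
$A_1\in\M_\ell$, with $\N(A_1)=\N(A)\oplus\R(J)$, and $E_2$ here denotes the rule
for $\M_\ell$.

The matrix $F(A)$ vanishes on $\N(A_1)^\perp$, so its rank is at most $\ell$.
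Its norm is at most 2. By Lemma \ref{polar} and Theorem \ref{two}, $F$ is
$C(1+\eta n/\ell)$-Lipschitz. Let $E$ be its cutoff with $t=1/4$. With
probability at least $3/4$, we have $s\ge1/2$ and $A_1+E_2(A_1)$ is unitary. In
that case $A+E(A)=A_1+\eta E_2(A_1)$ has the required singular values.
\end{proof}

\section{Completing parameter-dependent systems} \label{sec:fam}

The rules above may fail on some inputs. We now ask what rank is needed to
avoid failure throughout a given family.

\begin{definition}
A {\em $d$-parameter family of deficiency at most $k$} is a continuous map
$A:\T\to\CC^{n\times n}$ with $\dim\N(A(t))\le k$ for all $t$, where $\T$ is a
compact smooth $d$-dimensional manifold, possibly with boundary. A {\em
completion of rank $r$} is a continuous map $E$ such that $\rank E(t)\le r$ and
$A(t)+E(t)$ is invertible for all $t$.
\end{definition}

The choice $E=I-A$ is always a completion of rank $n$. For $k\le r<n$, we use
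the following procedure, with $0<\rho<1$.

\begin{enumerate}
\item Let $S(t)$ be $(A^*A)^{1/2}$ with its eigenvalues below
$\sigma_{n-k}(A(t))$ raised to that value, and put $T=AS^{-1}$.
\item Draw one random unitary matrix $W$, and form $F(t)=\Phi_W(\rho T(t))$.
\item Replace each singular value $\sigma_i(F)$ by
$(\sigma_i(F)-\sigma_{r+1}(F))_+$ to obtain $\tilde F$, and put
$E_\rho=\tilde FS$.
\end{enumerate}

Since $\|\rho T\|<1$, each step is defined and continuous in $t$. By
construction, $\rank E_\rho\le r$.

\begin{theorem} \label{famupper}
Let $1\le k\le r<n$, $d<(r+1)^2-k^2$ and $\delta>0$. Every $d$-parameter family
of deficiency at most $k$ has a completion of rank $r$ with
\[ \kappa(A(t)+E(t))\le(1+\delta)\frac{\sigma_1(A(t))}{\sigma_{n-k}(A(t))}
\qquad\mbox{for all }t. \]
If the family is smooth then, with probability 1, $E_\rho$ is such a completion
for all $\rho$ close enough to 1.
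\end{theorem}

\begin{proof}
By compactness, $\sigma_{n-k}(A(t))$ is bounded away from zero. The continuous
case therefore follows from the smooth one by uniform approximation. For a
smooth family, $T$ is Lipschitz, $\|T\|\le1$ and $\rank D_T\le k$. We claim that,
with probability 1,
\begin{equation}
\rank D_{T(t)}+\dim\N(W+T(t))\le r\qquad\mbox{for all }t. \label{generic}
\end{equation}

Fix integers $0\le j\le k$ and $\nu\ge1$. Consider those $t$ for which $I-T^*T$
has rank $j$ and no eigenvalue in $(0,1/\nu)$. On this set,
$T_0=T(I-\pol(I-T^*T))$ is a Lipschitz map into $\M_j$, by Lemma \ref{polar}. If
$Wx=-Tx$, then $\|Tx\|=\|x\|$, so $x\in\N(T_0)^\perp$ and $Tx=T_0x$. Thus failure
of (\ref{generic}) at $t$ means that $W=-T_0$ on a subspace
$\mathcal S\subset\N(T_0)^\perp$ of dimension $s=r+1-j$.

For fixed $T_0$, the pairs $(\mathcal S,W)$ with this property form a compact
manifold of real dimension
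\[ 2s(n-j-s)+(n-s)^2=n^2-(r+1)^2+j^2. \]
These manifolds are the fibers of a smooth bundle over $\M_j$, because
$U(n)\times U(n)$ acts transitively on $\M_j$. Letting $j$ and $\nu$ vary, we
cover the exceptional $W$ by countably many Lipschitz images of subsets of
manifolds of dimension at most $d+n^2-(r+1)^2+k^2<n^2$. They have Haar measure
zero, which proves the claim.

Assume (\ref{generic}) and fix $t_0$. Let $j=\rank D_{T(t_0)}$ and
$q=\dim\N(W+T(t_0))$. Since $j+q\le r$, the product inequality for singular
values gives
\[ \sigma_{r+1}(F(t))\le
\frac{\sigma_{j+1}(D_{\rho T(t)})}{\sigma_{n-q}(W+\rho T(t))}
\longrightarrow0\qquad\mbox{as }(t,\rho)\to(t_0,1). \]
By compactness, $\sigma_{r+1}(F)\to0$ uniformly as $\rho\to1$. By Lemma
\ref{unitary}, $T+\tilde F$ is within $1-\rho+\sigma_{r+1}(F)$ of a unitary
matrix. Finally, $A+E_\rho=(T+\tilde F)S$ and
$\kappa(S)=\sigma_1(A)/\sigma_{n-k}(A)$.
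\end{proof}

\begin{remark}
The codimension $(r+1)^2-j^2$ is the one that appears in Miller's filtration of
Stiefel manifolds \cite{Mil}. Similar quadratic counts are used to avoid large
nullspaces in Hermitian matrix fields; see, for example, \cite{KT}.
\end{remark}

\subsection{A family that needs larger rank}

Let $s=r+1-k$, and let $V=U(r+1)/U(k)$ be the manifold of $(r+1)\times s$
matrices $X$ with orthonormal columns. Its dimension is $(r+1)^2-k^2$. Define
\begin{equation}
J(X)=\begin{pmatrix}I_{n-r-1}&0\\0&X\end{pmatrix}\in\CC^{n\times(n-k)},\qquad
A(X)=\big(J(X)\ \ 0\big)\in\M_k. \label{hard}
\end{equation}
We need three classical facts. Cohomology has integer coefficients, and
$\Sigma$ denotes suspension.

\begin{enumerate}
\item[(a)] The ring $H^*(U(n))$ is the exterior algebra on primitive classes
$x_0,\dots,x_{n-1}$, where $x_j$ has degree $2j+1$ and is the suspension of the
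universal Chern class $c_{j+1}$. These classes are compatible with the
inclusions of unitary groups. Pullback identifies $H^*(U(n)/U(k))$ with the
subalgebra generated by $x_k,\dots,x_{n-1}$ \cite{MT}.
\item[(b)] Let $Y=\CP^r/\CP^{k-1}$, and let $y$ generate $H^2(\CP^r)$. There is a
map $\iota:\Sigma Y\to V$ with $\iota^*x_j=\pm\Sigma y^j$ for $k\le j\le r$
\cite{Jam}.
\item[(c)] The reduced Chern character of any complex vector bundle on
$\Sigma^2Y$ is an integer combination of the classes $\Sigma^2(e^y-1)^i$,
$k\le i\le r$. This is Bott periodicity together with the computation of the
$K$-theory of $Y$ \cite[Theorem 7.2]{Ad}.
\end{enumerate}

The proof combines a covering argument of the kind used by Singhof \cite{Sin}
with an integrality argument of the kind used by Atiyah and Todd \cite{AT}.

\begin{theorem} \label{famlower}
For $2\le k\le r<n$, the family (\ref{hard}) has no completion of rank $r$.
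\end{theorem}

\begin{proof}
Suppose that $E$ is one. Put $m=n-k$, $g=(A+E)^{-1}$ and $Z=gJ$. Then $Z$ maps
$V$ into the space $\mathcal V$ of injective $n\times m$ matrices, which is
homotopy equivalent to $U(n)/U(k)$. We compute $Z^*(x_k\cdots x_r)$ in two ways.
In this proof, a star on a map denotes pullback.

The matrix $(Z\ \ 0)=gA=I-gE$ has the eigenvalue 1 with multiplicity at least
$n-r$. It is block triangular, so the top $m\times m$ block $Z_1$ of $Z$ has at
most $m-(n-r)=s-1$ eigenvalues other than 1. Choose distinct numbers
$\omega_1,\dots,\omega_s\ne1$ of modulus 1. Let $O_i\subset V$ be the open set on
which
\[ (1-u)Z-u\,\omega_i\begin{pmatrix}I_m\\0\end{pmatrix} \]
is injective for all $u\in[0,1]$. Outside $O_i$, the matrix $Z_1$ has an
eigenvalue that is a positive multiple of $\omega_i$. This cannot happen for all
$s$ values of $i$ at once, so the sets $O_i$ cover $V$.

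On $O_i$, the displayed path deforms $Z$ to a constant within $\mathcal V$. Thus
$Z^*x_{k+i-1}$ lifts to $H^*(V,O_i)$. The product of these $s$ lifts lies in
$H^*(V,V)=0$, and so
\begin{equation}
Z^*(x_k\cdots x_r)=0. \label{vanish}
\end{equation}

On the other hand, by (a), the action $GL_n\times\mathcal V\to\mathcal V$ pulls
$x_j$ back to $x_j\otimes1+1\otimes x_j$. Hence $Z^*x_j=g^*x_j+x_j$ for
$k\le j\le r$. Write $g^*x_j=a_jx_j+w_j$, where $a_j$ is an integer and $w_j$ is
a sum of products of at least two generators. The exterior algebra $H^*(V)$ has
$s$ generators, so products of more than $s$ of them vanish. Therefore
\begin{equation}
Z^*(x_k\cdots x_r)=\prod_{j=k}^r(1+a_j)\;x_k\cdots x_r. \label{product}
\end{equation}

Use $g\circ\iota$ as the clutching function of a bundle on $\Sigma^2Y$. Products
of positive-degree classes vanish on a suspension. By (a) and (b), this bundle
thus has $c_{j+1}=\pm a_j\Sigma^2y^j$. By Newton's identities, the component of
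its Chern character in that degree is $\pm c_{j+1}/j!$. By (c), $a_j$ is an
integer combination of the numbers
\[ j!\,[y^j](e^y-1)^i,\qquad k\le i\le r, \]
where $[y^j]$ extracts a coefficient. This number counts the surjections from a
$j$-element set onto an $i$-element set, so it is divisible by $i!$. Since
$i\ge k\ge2$, every $a_j$ is even. Then (\ref{product}) is nonzero,
contradicting (\ref{vanish}).
\end{proof}

Taking the product of $V$ with a torus gives such a family for every
$d\ge(r+1)^2-k^2$. For $2\le k\le r<n$, rank $r$ therefore suffices for all
$d$-parameter families exactly when $d<(r+1)^2-k^2$. This proves
(\ref{sqrtlaw}).

\section{Further examples}

The estimate (\ref{main}) extends to rank-$k$ deficient matrices whose nonzero
singular values lie in $[1,\kappa_0]$, with constants depending on $\kappa_0$.
The lower bound holds because this class contains $\M_k$. For the upper bound,
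write $A=TS$ with $T=\pol A$ and $S=T^*A+I-T^*T$. Perturb $A$ by $E(T)S$, where
$E$ is the rule of Theorem \ref{upper}. Since $\|E\|\le2$, Lemma \ref{polar}
bounds the sensitivity by $C\kappa_0(1+L)$. The condition number is at most
$\kappa_0\,\kappa(T+E(T))$.

Symmetry removes the obstruction. If $A\in\M_k$ is Hermitian, then $A+\Pi_A$ is
unitary, and $\Pi_A$ has sensitivity at most 2. The loss in (\ref{main}) comes
from having to match two different nullspaces.

The assumption $k\ge2$ in Theorem \ref{famlower} is needed. If every matrix of a
family has deficiency exactly 1, then $E=\adj(A)^*$ is a completion of rank 1,
however many parameters there are. Its sensitivity on $\M_1$ is at least $n-1$,
by the example in the introduction.

Rank $k$ can fail on a convex parameter domain as well. For $k\ge2$ and $t$ in
the closed unit ball of $\CC^{k+1}$, consider the square matrix with columns
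$t$, $(1-\|t\|^2)e_1$, $0,\dots,0$. Its deficiency is at most $k$, and on the
boundary it is the family (\ref{hard}) with $r=k$ and $n=k+1$.

Finally, the square root in (\ref{sqrtlaw}) would be lost if we insisted on the
form $E=PQ^*$ with continuous $n\times r$ factors. Let $t\in\CP^q$, and let
$A(t)$ be the orthogonal projector on $\CC^{q+1}\oplus\CC^{k-1}$ with nullspace
$t\oplus\CC^{k-1}$. If $A+PQ^*$ is invertible, then $Q^*$ embeds these
nullspaces in $\CC^r$. Their complements form a bundle of rank $r-k$ with total
Chern class $(1-y)^{-1}$. Its term $y^q$ is nonzero, so $r\ge k+q=k+d/2$.

\section{Conclusions}

Stabilization removes the ill-conditioning of a random rank-completing
perturbation, at the price of sensitivity to the matrix. For complex matrices
with unit nonzero singular values, and sensitivities above an absolute
constant, we have determined this price up to constant factors for all
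$1\le k\le r<n$. For deficiency at most $k$, with $k\ge2$, we have also found
the exact rank needed to complete all $d$-parameter families over compact
manifolds.

Our constructions use dense random unitary matrices and are meant to show that
the bounds are sharp; we make no claim about their cost. We have not treated
real matrices, or the sharp dependence on $\sigma_1/\sigma_{n-k}$.

\begin{thebibliography}{99}

\bibitem{Ad} J.~F. Adams, {\em Vector fields on spheres}, Ann. of Math., 75
(1962), pp.~603--632.

\bibitem{AT} M.~F. Atiyah and J.~A. Todd, {\em On complex Stiefel manifolds},
Proc. Cambridge Philos. Soc., 56 (1960), pp.~342--353.

\bibitem{BoSe} A. Borel and J.-P. Serre, {\em Groupes de Lie et puissances
r\'eduites de Steenrod}, Amer. J. Math., 75 (1953), pp.~409--448.

\bibitem{BFB} P.~W. Brouwer, K.~M. Frahm, and C.~W.~J. Beenakker, {\em Quantum
mechanical time-delay matrix in chaotic scattering}, Phys. Rev. Lett., 78
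(1997), pp.~4737--4740.

\bibitem{BySc} R.~H. Byrd and R.~B. Schnabel, {\em Continuity of the null space
basis and constrained optimization}, Math. Programming, 35 (1986), pp.~32--41.

\bibitem{Col} B. Collins, {\em Product of random projections, Jacobi ensembles
and universality problems arising from free probability}, Probab. Theory Related
Fields, 133 (2005), pp.~315--344.

\bibitem{DK} C. Davis and W.~M. Kahan, {\em The rotation of eigenvectors by a
perturbation. III}, SIAM J. Numer. Anal., 7 (1970), pp.~1--46.

\bibitem{DMMM} M. Derezi\'nski, M.~W. Mahoney, R.~A. Meyer, and C. Musco, {\em
From smoothed analysis to backward error: The power of adaptive perturbations},
arXiv:2611.18545 (2026).

\bibitem{DE} P. Diaconis and S.~N. Evans, {\em Linear functionals of eigenvalues
of random matrices}, Trans. Amer. Math. Soc., 353 (2001), pp.~2615--2633.

\bibitem{DP} L. Dieci and A. Pugliese, {\em SVD, joint-MVD, Berry phase, and
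generic loss of rank for a matrix valued function of 2 parameters}, Linear
Algebra Appl., 700 (2024), pp.~137--157.

\bibitem{Jam} I.~M. James, {\em The Topology of Stiefel Manifolds}, Cambridge
University Press, 1976.

\bibitem{KT} E. Kessinger and A.~S. Toms, {\em Subquadratic growth and uniform
property $\Gamma$}, arXiv:2607.23817 (2026).

\bibitem{Mil} H. Miller, {\em Stable splittings of Stiefel manifolds}, Topology,
24 (1985), pp.~411--419.

\bibitem{MT} M. Mimura and H. Toda, {\em Topology of Lie Groups, I and II},
American Mathematical Society, 1991.

\bibitem{PZ} V.~Y. Pan and L. Zhao, {\em New studies of randomized augmentation
and additive preprocessing}, arXiv:1412.5864 (2014).

\bibitem{SS} R. Shah and S. Silwal, {\em Smoothed analysis of the condition
number under low-rank perturbations}, arXiv:2009.01986 (2020).

\bibitem{SGG} J. Sifuentes, Z. Gimbutas, and L. Greengard, {\em Randomized
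methods for rank-deficient linear systems}, arXiv:1401.3068 (2014).

\bibitem{Sin} W. Singhof, {\em On the Lusternik--Schnirelmann category of Lie
groups}, Math. Z., 145 (1975), pp.~111--116.

\bibitem{NF} B. Sz.-Nagy and C. Foias, {\em Harmonic Analysis of Operators on
Hilbert Space}, North-Holland, 1970.

\end{thebibliography}

\end{document}
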